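# Monte Carlo Tree Search Before the First Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Decaying ENtropy Tree Search (DENTS) adds a backed-up entropy, with weight $\beta$, to a Boltzmann search policy with temperature $\alpha$. When rewards are sparse, this bonus alone steers the search until the first reward is found. We ask what tree it grows, and prove a sharp threshold at $\beta=\alpha$ for the pure Boltzmann policy on the infinite $b$-ary tree. For $\beta<\alpha$, a given state at depth $k$ is found in $\Theta(b^k)$ expected trials, as in breadth-first search. For every $\beta>\alpha$, the search almost surely commits to a single infinite path, although all actions are identical. A given root action is then never tried with positive probability, and a given state at depth $k$ is ever found with probability only $b^{-k+o(k)}$. At the same threshold, the height of the search tree changes from logarithmic in the number of trials to larger than every power of the logarithm.

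## 1 Introduction

Monte Carlo Tree Search (MCTS) uses the rewards it has observed to decide where to search next. With sparse rewards, it may run for a long time without observing any. Painter, Baioumy, Hawes and Lacerda [12] propose entropy as a guide in this situation. Their algorithm DENTS samples actions from a Boltzmann distribution with temperature $\alpha$, and credits each action with $\beta$ times the entropy of the search policy below it. Setting $\beta=0$ gives their Boltzmann Tree Search (BTS), and setting $\beta=\alpha$ imitates Maximum ENtropy Tree Search (MENTS) [14].

Separating the two parameters creates a regime that MENTS does not have, namely $\beta>\alpha$. It is used in practice: the Frozen Lake parameters tuned in [12] give $\beta/\alpha>1$ for about the first 22,000 visits to a node. On a fixed finite-horizon problem DENTS is consistent for every bounded $\beta$, so consistency says nothing about which ratio to choose.

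In this work we ask what tree the entropy bonus grows when there is nothing else to follow. One might expect a larger bonus to spread the search more widely. However, entropy is computed over the nodes already in the tree, so visiting a subtree tends to raise its bonus. We show that this feedback takes over exactly when $\beta>\alpha$.

Our contributions are: (1) a proof that every state is eventually visited if $\beta\le\alpha$, and that the search is confined to one infinite path with finite side branches if $\beta>\alpha$; (2) the cost of finding a hidden reward below, at and above the threshold; and (3) a proof that the height of the tree is logarithmic if and only if $\beta\le\alpha$.

## 2 Background

### 2.1 The reward-free tree

Let $\mathcal A$ be a set of $b\ge2$ actions. States are finite words over $\mathcal A$, the root is the empty word, and action $a$ leads from $v$ to $va$. The depth of $v$ is its length $|v|$. There is no horizon, and all rewards and initial value estimates are zero. If a reward is hidden at some state, the search behaves as in this model until it reaches that state.

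A *search tree* $T$ is a finite prefix-closed set of words, possibly empty. Its *frontier* $\partial T$ is the set of minimal words outside $T$, and has $L(T)=1+(b-1)|T|$ elements. The subtree at $v$ is $T^v=\{u:vu\in T\}$, and the *size* of $v$ is $|T^v|$. The *height* $\operatorname{ht}(T)$ is the number of nodes on a longest path from the root.

### 2.2 Decaying Entropy Tree Search

Let $\mathcal H$ denote Shannon entropy, with natural logarithms. We take the ratio $\gamma=\beta/\alpha\ge0$ to be constant, and set the uniform exploration parameter $\epsilon$ of [12] to zero. All value estimates vanish, so the search policy $\pi_v$ and entropy value $h(v)$ at $v\in T$ are

$$\pi_v(a)\propto e^{\gamma h(va)},\qquad h(v)=\mathcal H(\pi_v)+\sum_{a}\pi_v(a)\,h(va),$$

with $h=0$ on $\partial T$. A new node thus has entropy value $\log b$, as in the formal description of the process in the appendix of [12].

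A trial follows these policies from the root to the frontier and adds the node it reaches. We write $T_n$ for the tree after $n$ trials, counting the creation of the root as the first trial, and set $T_\infty=\bigcup_nT_n$.

## 3 Entropy as reinforcement

Put $\delta=\gamma-1$, and define the *weight* of a tree by $w(T)=e^{\gamma h(\text{root})}$. For $u\in\partial T$, let $S(u)$ be the sum of $\mathcal H(\pi_v)$ over the strict prefixes $v$ of $u$.

**Proposition 3.1.** *If $T$ is nonempty with root policy $\pi$, then*

$$\pi(a)=\frac{w(T^a)}{\sum_{a'}w(T^{a'})},\qquad w(T)=e^{\delta\mathcal H(\pi)}\sum_a w(T^a).\tag{1}$$

*For every $T$, the next trial adds $u\in\partial T$ with probability $e^{\delta S(u)}/w(T)$, and $w(T)\le L(T)^\gamma$.*

*Proof.* The first identity is the definition of $\pi$. It gives $\mathcal H(\pi)=\log\sum_aw(T^a)-\gamma\sum_a\pi(a)h(a)$, and substituting in the entropy backup gives the second. Hence $\pi_v(a)=e^{\delta\mathcal H(\pi_v)}w(T^{va})/w(T^v)$, which telescopes along the path to $u$. By the chain rule, $h(\text{root})$ is the entropy of the next node added, so it is at most $\log L(T)$. ∎

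For $b=2$, the case $\gamma=0$ is therefore the random digital search tree, and $\gamma=1$ is the random binary search tree.

Equation (1) resembles an urn in which a colour drawn $n$ times has weight $w(T_n)$. When the weights are a fixed function of $n$, one colour takes over exactly when their reciprocals are summable [6]. Here they depend on the shape of the tree. For $\gamma>1$, a complete tree with $n$ nodes has weight of order $n^\gamma$, while a path has weight of order $n\log n$. These lie on opposite sides of the summability criterion. Commitment makes the tree thin, and thinness weakens the feedback that causes commitment. The main difficulty is to decide which effect prevails.

## 4 The threshold

Let $J_k$ be the trial that adds a given state of depth $k$, with $J_k=\infty$ if there is none. By symmetry, its law does not depend on the state. Table 1 summarises the results. Implied constants depend on $b$ and $\gamma$.

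| | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| Limit tree $T_\infty$ | all states | all states | one infinite path, finite side branches |
| $\Pr(J_1>n)$ | $e^{-\Theta(n^{1-\gamma})}$ | $\Theta(n^{-1/(b-1)})$ | bounded away from $0$ |
| State at depth $k$ | $\Theta(b^k)$ trials | $e^{(b-1+o(1))k}$ trials | ever found with probability $b^{-k+o(k)}$ |
| Height of $T_n$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $(\log n)^{\omega(1)}$ |

*Table 1: The three regimes of $\gamma=\beta/\alpha$. The cases $\gamma=0$ and $\gamma=1$ are classical random trees.*

### 4.1 Which states are visited

**Theorem 4.1.** *If $\gamma\le1$, then almost surely $T_\infty$ contains every state. If $\gamma>1$, then almost surely $T_\infty$ contains exactly one infinite path from the root, and every state off this path is visited only finitely often.*

*Proof outline.* We run the search in continuous time at rate $w(T)$, and show that for $\gamma>1$ it performs infinitely many trials in finite time. Suppose that one window of tree sizes can be crossed in time $y$. Then a far longer range can be crossed in time $9y$, by a dichotomy. If fast-growing subtrees are not too rare, one of them carries the whole tree across the range. If they are rare, long unbranched stretches are also rare, so the tree is bushy and its weight is large. The longer range contains a new window that can be crossed in time $y/2$, and iterating gives a finite total. See Appendices A.3–A.5. ∎

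### 4.2 Finding a reward

**Theorem 4.2.**

1. *If $\gamma<1$, then $\Pr(J_1>n)=\exp(-\Theta(n^{1-\gamma}))$ and $\mathbb EJ_k=\Theta(b^k)$.*
2. *If $\gamma=1$, then $\Pr(J_1>n)=\Theta(n^{-1/(b-1)})$, and $k^{-1}\log J_k\to b-1$ in probability.*
3. *If $\gamma>1$, then $\Pr(J_1=\infty)>0$ and $\Pr(J_k<\infty)=b^{-k+o(k)}$.*

*Proof outline.* Parts 1 and 2 follow from Proposition 3.1 (Appendix A.3). For part 3, two siblings can both become large only if they are almost tied in continuous time, and few paths contain many ties (Appendix A.5). ∎

A single blind guess hits a given state of depth $k$ with probability $b^{-k}$. Above the threshold, an unlimited number of trials improves on this by only a subexponential factor.

The effect also appears with a finite horizon and a positive exploration parameter. Let $\mathcal M_H$ be the $b$-ary tree with horizon $H$, in which one root action has reward $1$ and all other rewards are zero.

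**Corollary 4.3.** *For $\gamma>1$ there is $c>0$ with the following property. For every $n$ there is $\epsilon_0>0$ such that, for all $H\ge n$ and $0\le\epsilon\le\epsilon_0$, DENTS with uniform tie-breaking has expected simple regret at least $c$ on $\mathcal M_H$ after $n$ trials.*

*Proof.* For $\epsilon=0$, the rewarding action is still untried with probability at least $p=\Pr(J_1=\infty)$. In that case all value estimates are zero, and the recommendation is wrong with probability at least $1/2$. The law of the first $n$ trials is the same for all $H\ge n$ and is continuous in $\epsilon$. Take $c=p/4$. ∎

### 4.3 Height

**Theorem 4.4.** *With probability tending to one, $\operatorname{ht}(T_n)=\Theta(\log n)$ if $\gamma\le1$, and*

$$\operatorname{ht}(T_n)>(\log n)^{\log\log n/(20\log\log\log n)}\qquad\text{if }\gamma>1.$$

*Proof outline.* For $\gamma>1$, a large tree of small height has large weight, so each balanced split requires a very close tie. Such a tree also has paths with many balanced splits. Counting these paths gives a recursive bound on the number of nodes up to each depth. See Appendix A.6, and Appendix A.3 for $\gamma\le1$. ∎

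### 4.4 Limitations

The scope of these results is limited in three ways: (1) the model isolates the entropy bonus, so it has deterministic transitions, no terminal states and no informative value estimates; (2) the ratio $\beta/\alpha$ is constant, and we make no claim about the long run with a decaying ratio or a fixed $\epsilon>0$; and (3) for $\gamma>1$ we prove only a lower bound on the height. The results are compatible with the consistency theorem of [12], which fixes the horizon before letting $n$ grow.

## 5 Related work

MENTS was introduced by Xiao et al. [14], and extended to other regularisers by Dam et al. [5] and to adaptive temperatures by Kozakowski et al. [9]. Painter et al. [12] separate the entropy weight from the temperature, and prove exponential decay of simple regret with problem-dependent constants. Moerland et al. [10] use the structure of subtrees to direct exploration. To our knowledge, the tree grown by DENTS has not been studied for $\gamma\notin\{0,1\}$.

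Coquelin and Munos [4] and Orseau and Munos [11] prove super-exponential lower bounds for UCT and AlphaZero-style search, using deceptive rewards. The failure in Theorem 4.1 occurs in a perfectly symmetric environment with no rewards at all.

Heights of digital and binary search trees were found by Pittel [13] and Devroye [7]. The closest probabilistic model adds a frontier node $u$ at rate $\lambda^{|u|}$. Aldous and Shields [1] treat $\lambda<1$. Barlow, Pemantle and Perkins [3] treat $\lambda>1$, obtaining a unique infinite path and linear height. There, the passage times along any fixed path are summable, so explosion is immediate. In DENTS, depth is replaced by $S(u)$, which depends on the whole tree and falls as the policies above $u$ become unbalanced. Explosion results for branching processes [2, 8] assume that subtrees evolve independently, which also fails here.

We borrow three ideas from this literature. The exponential embedding follows Rubin's construction in [6] and its use in [1]. Deducing a unique infinite path from explosion follows [3, Theorem 2.1]. Using a large frontier to find one unusually fast subtree is in the spirit of [2].

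## 6 Conclusion

Before any reward is seen, the entropy bonus of DENTS reinforces the subtrees already visited. For $\beta<\alpha$ the search remains as efficient as breadth-first search, up to a constant. For $\beta>\alpha$ it abandons all but one path, so only a horizon, a decay schedule or added exploration can bring it back. It remains open whether the height grows polynomially in $n$ above the threshold.

## Appendix A: Proofs

Section A.1 builds the continuous-time process and Section A.2 gives deterministic bounds. Section A.3 treats $\gamma\le1$. Section A.4 proves explosion for $\gamma>1$, and Section A.5 completes Theorems 4.1 and 4.2. Section A.6 completes Theorem 4.4. Constants $C,c$ and the meaning of "large" depend only on $b$ and $\gamma$ unless stated otherwise.

### A.1 The search as a continuous-time process

Give each word $u$ an independent mean-one exponential variable $E_u$. Starting from the empty tree, each frontier node $u$ accumulates exposure at rate $e^{\delta S(u)}$, and is added when its exposure reaches $E_u$. By memorylessness and Proposition 3.1, this is a Markov process with total rate $w(T)$ and jump chain $(T_n)$. The time of the $n$th addition is therefore

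$$X(n)=\sum_{0\le i<n}\frac{\xi_i}{w(T_i)},\tag{2}$$

where the $\xi_i$ are independent mean-one exponentials, independent of the jump chain. Write $X(\infty)=\lim_n X(n)$ and $\Delta(m,M)=(X(M)-X(m))_+$.

The same construction applied to $(E_{vu})_u$ gives the *own process* of $v$, with times $X_v$ and $\Delta_v$. We use four facts.

**(F1) Siblings share a clock.** The term $\mathcal H(\pi_v)$ occurs in $S(u)$ for every $u$ strictly below $v$. So once $v$ is added, the subtrees of its children follow their own processes at a common *own time*, which advances $e^{\delta\mathcal H(\pi_v)}$ times as fast as that of $v$. In particular, if siblings $v,v'$ simultaneously have sizes at least $M$ and less than $m$, then $X_v(M)<X_{v'}(m)$. If $\gamma>1$, the own time of a node runs at least as fast as that of its ancestors.

**(F2) Independence.** Nodes with disjoint subtrees have independent own processes. The event $\{v\in T_n\cup\partial T_n\}$ is decided before any $E_{vu}$ is used. Hence, if a property of the own process has probability $p$, the expected number of nodes of $T_n\cup\partial T_n$ with that property is $(bn+1)p$.

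**(F3) Bounded density.** For $1\le m\le\infty$, the time $X_v(m)$ is $E_v$ plus a function of the other variables. Given those variables, it lies in any interval of length $\eta$ with probability at most $\eta$.

**(F4) Restarting.** Let $\gamma>1$ and $M\le\infty$. Condition on the history up to a stopping time at which the tree has $n$ nodes. The probability that size $M$ is not reached within a further time $x$ is at most $(1-\Pr(X(M)\le x))^{n+1}$. Indeed, there are at least $n+1$ frontier nodes. By memorylessness they start independent copies of the process, and by (F1) each copy runs at speed at least one.

### A.2 Preliminaries

**Lemma A.1.** *Let $\gamma>1$. Take nodes $v_i\in T\cup\partial T$, none a prefix of another, and numbers $0<y_i\le w(T^{v_i})$ with sum $Y$. Then*

$$w(T)\ge Y+\delta\sum_iy_i\log(Y/y_i).$$

*Proof.* Write $\operatorname{Ent}(y)=\sum_iy_i\log(Y/y_i)$. Its partial derivatives are $\log(Y/y_i)\ge0$, so it is nondecreasing in each coordinate.

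Use induction on $|T|$. The claim is trivial if the family is empty or consists of the root. Otherwise, group the $y_i$ by the first letter $a$ of $v_i$ into vectors $y^a$ with sums $Y_a$. Then $\operatorname{Ent}(y)=\operatorname{Ent}((Y_a)_a)+\sum_a\operatorname{Ent}(y^a)$. By induction, $w_a:=w(T^a)\ge Y_a+\delta\operatorname{Ent}(y^a)$. By (1) and $e^x\ge1+x$,

$$w(T)\ge\sum_aw_a+\delta\operatorname{Ent}((w_a)_a)\ge Y+\delta\sum_a\operatorname{Ent}(y^a)+\delta\operatorname{Ent}((Y_a)_a).\qquad∎$$

Applying this to the frontier with $y_i=1$ shows, for $\gamma>1$ and $|T|=n$, that

$$w(T)\ge L(T)\ge n+1\qquad\text{and}\qquad w(T)\ge\delta n\log n.\tag{3}$$

**Lemma A.2.** *Let $\gamma>1$. There is $c\in(0,\log2)$ such that, for $D\ge1$, every tree of height at most $D$ has $w(T)\ge L(T)^{1+\theta}$, where $\theta=c/\log(bD)$.*

*Proof.* Choose $c$ so that $e^{-c}(1+\delta(\log2-c))\ge1$, and use induction on $L=L(T)$. The case $L=1$ is trivial. Otherwise, the nodes $v$ with $L(T^v)>L/2$ form a path in $T$. At most $bD$ subtrees hang off this path, and their frontier sizes $L_i\le L/2$ sum to $L$.

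Take $y_i=L_i^{1+\theta}$. By convexity $Y\ge(bD)^{-\theta}L^{1+\theta}=e^{-c}L^{1+\theta}$, so $Y/y_i\ge2e^{-c}$. Lemma A.1 completes the induction. ∎

Call a step $v\to va$ *$m$-contested* if $va$ and one of its siblings both have size at least $m$.

**Lemma A.3.** *In any tree, finite or infinite, the number of nodes of $T\cup\partial T$ that have depth at most $\ell$ and at most $j$ $m$-contested steps on their path is at most $b^2m(\ell+1)\sum_{i\le j}\binom\ell ib^i$.*

*Proof.* On the path to a node of size at least $m$, an uncontested step goes to the only child of size at least $m$. Such a node is therefore determined by its depth and by the positions and letters of its contested steps.

Every other counted node lies in a subtree of size less than $m$, which either hangs off one of these nodes or is the whole tree. Each such subtree has at most $b(m-1)+1$ nodes, frontier included. Finally, $1+b(b(m-1)+1)\le b^2m$. ∎

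### A.3 Results for $\gamma\le1$

Put $\kappa=1-\gamma$. Since $w\le L$, equation (2) gives $X(\infty)=\infty$. Since $S(u)\le|u|\log b$, a word $u$ with prefixes $u_0,\dots,u_k$ is added at a time

$$\sigma(u)\le\sum_{i=0}^kb^{\kappa i}E_{u_i}<\infty.\tag{4}$$

This proves the first half of Theorem 4.1. Every tree with $n$ nodes has height at least $\log_bn$, so Theorem 4.4 needs only an upper bound here.

**The case $\gamma=1$.** All rates equal one, so

$$\Pr(J_1>n)=\prod_{i=1}^{n-1}\Big(1-\frac1{1+(b-1)i}\Big)=\Theta(n^{-1/(b-1)}).$$

By (2), $X(n)=(b-1)^{-1}\log n+O(1)$ almost surely. Also $X(J_k)$ is a sum of $k+1$ independent exponentials. Hence $k^{-1}\log J_k\to b-1$ in probability.

The expected number of depth-$D$ nodes present at time $t$ is at most $(bt)^D/D!$. Taking $t=2\log n$ and $D=\lceil e^2bt\rceil$ bounds the height.

**Hitting times for $\gamma<1$.** By (4), $\|\sigma(u)\|_p\le C_pb^{\kappa|u|}$ for all $p\ge1$. Let $k$ be minimal with $b^k\ge2n$. At least half of the depth-$k$ nodes are added by twice the average of their times $\sigma(u)$, which gives the first bound below. The second follows from $X(n)\ge(bn)^{-\gamma}\sum_{i<n}\xi_i$, with $c_0=e^{-2}b^{-\gamma}$:

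$$\mathbb EX(n)\le Cn^\kappa,\qquad\Pr(X(n)\le c_0n^\kappa)\le e^{-n}.\tag{5}$$

Each of trials $2,\dots,n$ adds an untried root action $a$ with probability at least $b^{-\kappa}(bn)^{-\gamma}$. So $\Pr(J_1>n)\le e^{-cn^\kappa}$ for $n\ge2$. Conversely, for $a'\ne a$, (F1) and Jensen's inequality give

$$\Pr(J_1>n)\ge\Pr(E_a>X_{a'}(n))=\mathbb Ee^{-X(n)}\ge e^{-Cn^\kappa}.$$

Given the jump chain, $\sigma(u)=X(J_k)$ has mean at least $b^{-\gamma}J_k^\kappa$. Jensen's inequality with exponent $1/\kappa$ gives $\mathbb EJ_k\le C\,\mathbb E\sigma(u)^{1/\kappa}\le Cb^k$. The $b^k$ states of depth $k$ are added by distinct trials, so $\mathbb EJ_k\ge b^k/2$ by symmetry.

**Height for $\gamma<1$.** Let $m_0=\lceil2\log n\rceil$. By (5) and (F2), with probability tending to one,

$$X_v(m)>c_0m^\kappa\quad\text{for all }v\in T_n\text{ and }m\ge m_0.$$

Assume this. Fix a small $\eta>0$, put $D=\lceil2\log n/\log(1+\eta/2)\rceil$, and suppose $\operatorname{ht}(T_n)\ge D+m_0$. Then there is a path $v_0,\dots,v_D$ from the root with sizes $n_i\ge m_0$. Put $j_i=\lfloor\log_2n_i\rfloor$, and let $v_i'$ be a sibling of $v_i$ chosen by a fixed rule.

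If $v_i'$ has size at least $\eta2^{j_i}$, then $n_{i-1}\ge(1+\eta/2)n_i$. This can hold for at most $D/2$ indices. For all others, (F1) gives

$$X_{v_i'}(\lceil\eta2^{j_i}\rceil)>c_02^{\kappa j_i}.$$

For a fixed path and fixed $(j_i)$, these events are independent. By (5) and Markov's inequality, each has probability at most $C\eta^\kappa$ once $\eta m_0\ge2$. There are $b^D$ paths, at most $4^D$ nonincreasing sequences $(j_i)$, and $2^D$ sets of indices. The union bound $(8b)^D(C\eta^\kappa)^{D/2}$ tends to zero if $\eta$ is small enough. ∎

### A.4 Explosion for $\gamma>1$

From now on $\gamma>1$. The first lemma shows that the growth up to size $m$ can be made almost instantaneous, at a cost in probability that is only quasi-polynomial in $m$.

**Lemma A.4.** *There is $K\ge3$ such that the following holds with $Q(m)=\lceil\exp((\log m)^K)\rceil$. Let $m$ be large, $M\ge m$ and $y\ge(\log m)^{-1/2}$. If $\Pr(\Delta(m,M)\le y)\ge1/m$, then*

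$$\Pr(X(M)\le2y)\ge Q(m)^{-1/2},\qquad\Pr(\Delta(Q(m),M)>2y)\le e^{-\sqrt{Q(m)}}.$$

*Proof.* The second bound follows from the first by (F4). To prove the first, we repeatedly join subtrees that grow in step with each other.

Put $R=1+\delta\log(5/4)$ and $t_k=y+2bk/(\delta\log m)$. Let $A_k$ be the event that

- (a) $w(T_n)\ge R^kL(T_n)$ whenever $(4b)^k\le n<m$, and
- (b) $\Delta(m,M)\le t_k$.

This event is independent of $(\xi_i)_{i<m}$. Write $p_k=\Pr(A_k)$, so that $p_0\ge1/m$ by (3).

*Step 1: synchronising the children.* Let $B$ be the event that $m^{-2}\le\xi_i\le m$ for all $i<m$. It has probability at least $1/2$. On $B$, the first $m$ holding times lie between $\rho=m^{-2}(bm)^{-\gamma}$ and $m$. So on $B$ the vector

$$\big(\lfloor X(2^j)/\rho\rfloor\big)_{1\le2^j\le m}$$

takes at most $\exp(C\log^2m)$ values. For some value, the event that $A_k\cap B$ holds and the vector takes that value has probability at least $p_k\exp(-C\log^2m)$. Let $G$ be the event that the own processes of all $b$ children of the root lie in this event.

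On $G$, for all children $a,a'$ and all $2\le2^j\le m$,

$$X_{a'}(2^{j-1})<X_a(2^{j-1})+\rho\le X_a(2^j).$$

By (F1), whenever one child has size $x\in[2,m)$, every child has size greater than $x/4$.

*Step 2: gaining a factor $R$.* Suppose $G$ holds and $(4b)^{k+1}\le n<m$. The largest child in $T_n$ has size at least $4(4b)^k$, so all children have sizes in $[(4b)^k,m)$. Their frontier sizes $L_a$ are within a factor $4$ of each other. Apply Lemma A.1 with $y_a=R^kL_a$. Since $Y/y_a\ge5/4$, we obtain (a) for $k+1$.

When the first child reaches size $m$, the root has size at most $bm$. That child reaches size $M$ within a further own time $t_k$. By (F1), $G$ therefore implies $\Delta(bm,M)\le t_k$.

The event that these two conclusions hold contains $G$ and is independent of $(\xi_i)_{i<bm}$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{m\le i<bm}\frac{\xi_i}{\delta i\log i}\le\frac{2b}{\delta\log m}.$$

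By (3) the left side bounds $\Delta(m,bm)$, which gives (b) for $k+1$. Thus

$$p_{k+1}\ge\tfrac12\big(p_ke^{-C\log^2m}\big)^b,\qquad\text{so}\qquad\log(1/p_k)\le Cb^k\log^2m.$$

*Step 3: choosing $k$.* Take $k=\lceil2\log\log m/\log R\rceil$ and $n_0=(4b)^k\le(\log m)^C$. Consider the event that

$$\xi_i\le1/m\ \text{ for all }i<n_0,\qquad\sum_{n_0\le i<m}\frac{\xi_i}{i+1}\le2\log m.$$

It is independent of $A_k$ and has probability at least $\frac12(2m)^{-n_0}$. On its intersection with $A_k$,

$$X(M)\le\frac{n_0}m+\frac{2\log m}{R^k}+t_k\le y+\frac{C\log\log m}{\log m}\le2y.$$

The intersection has probability at least $\exp(-(\log m)^C)$, and we choose $K$ accordingly. ∎

Call $v$ *$(\ell,m,x)$-dominant* if there is a descending path $v=v_0,\dots,v_\ell$ such that $X_u(m)>X_{v_i}(m)+x$ for every $i\ge1$ and every sibling $u$ of $v_i$.

**Lemma A.5.** *For $x>0$, a given node is $(\ell,m,x)$-dominant with probability at most $(1-p)^\ell$, where $p=\Pr(X(m)\le x)$.*

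*Proof.* We show by induction on $\ell$ that the bound holds conditionally on the history of $v$ up to $X_v(m)$. The case $\ell=0$ is trivial.

Let $\tau=\min_aX_{va}(m)$. Only the child attaining this minimum can be $v_1$. Condition on $E_v$ and on the histories of all children up to own time $\tau$. By (F1), this includes the history of $v$ up to $X_v(m)$.

By memorylessness, the unused randomness of the different children is fresh and independent. By (F4), a fixed sibling $u$ of $v_1$ has $X_u(m)>\tau+x$ with probability at most $1-p$. The process of $v_1$ has been revealed exactly up to $X_{v_1}(m)$. By induction, it is $(\ell-1,m,x)$-dominant with probability at most $(1-p)^{\ell-1}$. Multiplying gives the claim. ∎

The next lemma extends a time bound from one window to an exponentially long range.

**Lemma A.6.** *Let $m$ be large and $y\ge(\log m)^{-1/2}$. Put $m_0=m$, $m_{i+1}=Q(m_i)$ and $N=\lceil e^m\rceil$. If $\Pr(\Delta(m_0,m_3)\le y)\ge1/m$, then*

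$$\Pr(\Delta(m_4,N)>9y)\le C(\log m)^{-1/2}.$$

*Proof.* Lemma A.4 gives

$$\Pr(\Delta(m_1,m_3)>2y)\le e^{-\sqrt{m_1}}\le1/m_3.\tag{6}$$

Let $M$ be the least integer in $[m_3,N]$ with $\Pr(\Delta(m_1,M)\le4y)<1/m_3$, and let $M=N+1$ if there is none. By (6), $M>m_3$.

*Step 1: sizes below $M$.* By minimality, $\Pr(\Delta(m_3,M-1)\le4y)\ge1/m_3$. Applying Lemma A.4 at $m_3$ gives

$$\Pr(\Delta(m_4,M-1)>8y)\le e^{-\sqrt{m_4}}.$$

By Markov's inequality, it remains to prove

$$\mathbb E\,\Delta(M-1,N)\le C/\log m.\tag{7}$$

This is trivial if $M=N+1$, so assume $M\le N$.

*Step 2: few nodes have size at least $M$.* Call $v$

- *fast* if $\Delta_v(m_1,M)\le4y$,
- *slow* if $\Delta_v(m_1,m_3)>2y$,
- *dominant* if it is $(m_2,m_1,2y)$-dominant.

Each property has probability at most $1/m_3$. For the first two, this is the definition of $M$ and (6). For the third, Lemma A.4 with both sizes equal to $m_1$ gives $\Pr(X(m_1)\le2y)\ge m_2^{-1/2}$, and Lemma A.5 then gives the bound $e^{-\sqrt{m_2}}$.

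Fix $n\ge M$, and call a node of $T_n$ *big* if its size is at least $M$. A big node is a *fork* if it has no big child, or has two children of size at least $m_3$. There are at most $2n/m_3$ forks. Those of the first kind have disjoint subtrees. Those of the second kind are branch points of the tree of nodes of size at least $m_3$, which has at most $n/m_3$ leaves.

Suppose $v$ is big, and no node of $T_n\cup\partial T_n$ at most $m_2$ steps below $v$, including $v$, is a fork, fast or slow. Follow big children to obtain a path $v=v_0,\dots,v_{m_2}$. For $i\ge1$, every sibling $u$ of $v_i$ has size less than $m_3$. So (F1) gives

$$X_u(m_1)\ge X_u(m_3)-2y>X_{v_i}(M)-2y>X_{v_i}(m_1)+2y.$$

Hence $v$ is dominant. Each node lies at most $m_2$ steps below at most $m_2+1$ nodes, so (F2) gives

$$\mathbb E\,\#\{\text{big nodes}\}\le Cnm_2/m_3.$$

*Step 3: the weight is large.* Deleting the big nodes leaves subtrees of size less than $M$, at most $b$ for each big node. The big nodes and the subtrees of size less than $m_2$ together contain at most $(1+bm_2)\,\#\{\text{big nodes}\}$ nodes. So, except with probability $Cm_2^2/m_3\le1/m_2$, the subtrees with sizes $n_i\in[m_2,M)$ contain at least $n/2$ nodes.

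In that case, (3) and Lemma A.1 with $y_i=\delta n_i\log m_2$ give

$$w(T_n)\ge\tfrac12\delta^2\,n\,\log m_2\,\log\frac n{2M}.$$

Put $M^*=(2M)^{1+1/\log m}$. For $n\ge M^*$ we have $\log(n/2M)\ge\log n/(2\log m)$. Using (3) on the exceptional event,

$$\mathbb E\frac1{w(T_n)}\le\frac{C\log m}{\log m_2}\cdot\frac1{n\log n}.$$

The sum over $M^*\le n<N$ is at most $C\log^2m/\log m_2\le C/\log m$. For $M-1\le n<M^*$, the bound (3) alone gives a sum of at most $C(1/\log m+1/\log M)$. Together with (2), these prove (7). ∎

**Theorem A.7.** *If $\gamma>1$, then $X(\infty)<\infty$ almost surely.*

*Proof.* Call $(m,y)$ *admissible* if it satisfies the hypotheses of Lemma A.6. For any large $m$, the pair is admissible once $y$ is large enough. Every fixed iterate of $Q$ is quasi-polynomial, so $m_{59}\le e^m$ for large $m$.

Let $(m,y)$ be admissible. The $18$ windows $[m_{4+3i},m_{7+3i}]$, $0\le i\le17$, lie in $[m_4,N]$ and have disjoint interiors. By Lemma A.6, with probability at least $1/2$ one of them is crossed in time at most $y/2$. So some fixed window is crossed in that time with probability at least $1/36$.

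Let $m'$ be its left endpoint. Since $\log m'\ge4\log m$, the pair $(m',y/2)$ is admissible. Its range in Lemma A.6 starts at $Q^4(m')\le m_{59}\le N$, so it overlaps the range of $(m,y)$.

Iterating gives ranges that cover $[m_4,\infty)$, with time bounds $9y\cdot2^{-j}$ and failure probabilities at most $C2^{-j}(\log m)^{-1/2}$, for $j\ge0$. Thus

$$\Pr(X(\infty)=\infty)\le\Pr(\Delta(m_4,\infty)>18y)\le2C(\log m)^{-1/2}.$$

Let $m\to\infty$. ∎

### A.5 The limit tree for $\gamma>1$

*Proof of Theorem 4.1 for $\gamma>1$.* By Theorem A.7 and (F3), almost surely all the times $X_v(\infty)$ are finite, and those of siblings are distinct. In the process of $v$, the children's common clock runs until $\min_aX_{va}(\infty)$. The minimising child runs its whole process, and the others stop at finite sizes. Iterating from the root gives a unique infinite path with finite side branches. Each visit to a state adds a node to its subtree, so states off the path are visited finitely often. ∎

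Call a step $v\to va$ *$(m,\eta)$-tied* if $|X_{va}(m)-X_{va'}(m)|\le\eta$ for some $a'\ne a$. We need two observations.

**(T1)** By (F3), given all variables outside the subtrees of the siblings of $va$, the step is tied with probability at most $2b\eta$. Ties further down the path depend only on the subtree of $va$. So $j$ given steps of a path are all tied with probability at most $(2b\eta)^j$.

**(T2)** By (F1), an $m$-contested step is tied if both children involved have spent at most $\eta$ own time since reaching size $m$.

*Proof of Theorem 4.2, part 3.* For root actions $a\ne a'$,

$$\Pr(J_1=\infty)\ge\Pr(E_a>X_{a'}(\infty))=\mathbb Ee^{-X(\infty)}>0.$$

Let $W_k\ge1$ be the number of depth-$k$ nodes in $T_\infty$. By symmetry $\Pr(J_k<\infty)=b^{-k}\,\mathbb EW_k$, so we must show that $\mathbb EW_k\le e^{o(k)}$.

Fix $q\in(0,1/2)$, and choose $\eta>0$ with $2b(2b\eta)^q\le1$. We have $\Pr(X(\infty)\le\eta)>0$. To see this, choose $m$ with $\Pr(\Delta(m,\infty)\le\eta/2)>0$, and intersect with the independent event that $\xi_i\le\eta/(2m)$ for all $i<m$. By (F4), there is $c_\eta>0$ with

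$$\Pr(\Delta(k^2,\infty)>\eta)\le e^{-c_\eta k^2}.$$

By (T2), except with probability $b^{k+1}e^{-c_\eta k^2}$, every $k^2$-contested step of $T_\infty$ down to depth $k$ is $(k^2,\eta)$-tied. Since $W_k\le b^k$, the exception contributes $o(1)$ to $\mathbb EW_k$.

By (T1), the expected number of words of length $k$ with more than $qk$ tied steps is at most $(2b)^k(2b\eta)^{qk}\le1$. By Lemma A.3, at most $b^2k^2(k+1)(eb/q)^{qk}$ nodes of depth $k$ have at most $qk$ contested steps. Hence $\limsup_kk^{-1}\log\mathbb EW_k\le q\log(eb/q)$. Let $q\to0$. ∎

### A.6 Height for $\gamma>1$

Fix a large integer $D$, and take $\theta$ from Lemma A.2. Let $T^*$ be the last tree in the sequence $(T_n)$ with height at most $D$. Call $u$ *reached* if $u\in T^*\cup\partial T^*$. Let $Z(\ell)$ be the expected number of reached nodes of depth at most $\ell$.

**Lemma A.8.** *For integers $\ell\le D$, $j\ge1$ and $m\ge D^2$, with $\eta=6m^{-\theta}/\theta$,*

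$$Z(\ell)\le1+b^2m(2bD)^j+(D+1)^{j+1}(2b^2\eta)^j\max\prod_{i=0}^jZ(\ell_i).$$

*The maximum is over $\ell_i\ge0$ with $\sum_i(\ell_i+1)\le\ell+1$, and is zero if there is no such choice.*

*Proof.* By Lemma A.2, the time a process spends with size at least $m$ and height at most $D$ is at most $V=\sum_{i\ge m}\xi_ii^{-1-\theta}$. We have $\mathbb EV\le\eta/3$. For $\lambda=m^{1+\theta}/2$ we have $\mathbb Ee^{\lambda V}\le e^{2\lambda\mathbb EV}$, so

$$\Pr(V>\eta)\le e^{-\lambda\eta/3}\le e^{-m}.$$

The event that this time exceeds $\eta$ for some node of depth at most $D$ therefore contributes at most $b^{2D+2}e^{-m}\le1$ to $Z(\ell)$. Off this event, every $m$-contested step of $T^*$ is $(m,\eta)$-tied, by (T2).

By Lemma A.3, at most $b^2m(2bD)^j$ reached nodes have fewer than $j$ contested steps. Each remaining node can be written $u_0a_1u_1\cdots a_ju_j$, where the steps $a_i$ are tied. Let $F(\ell_0,\dots,\ell_j)$ be the expected number of reached words of this form with $|u_i|=\ell_i$. For such a word, three things must hold:

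1. $u_0$ is reached, which depends only on variables outside its subtree;
2. $u_1a_2\cdots u_j$ is reached in the own process of $u_0a_1$, with its marked steps tied;
3. the step $a_1$ is tied.

The first two events are independent. By (T1), the third has conditional probability at most $2b\eta$. Summing over words gives

$$F(\ell_0,\dots,\ell_j)\le Z(\ell_0)\cdot2b^2\eta\cdot F(\ell_1,\dots,\ell_j).$$

Iterate, and sum over the at most $(D+1)^{j+1}$ choices of lengths. ∎

*Proof of Theorem 4.4 for $\gamma>1$.* We claim that, for all integers $r\ge1$ and $\ell\le D$,

$$\log Z(\ell)\le B_r(\ell+1)^{1/r},\qquad B_r=(7/\theta)^{r-1}\log D.\tag{8}$$

For $r=1$ this follows from $Z(\ell)\le b^{\ell+1}$. Assume it for $r$, and apply Lemma A.8 with

$$x=(\ell+1)^{1/(r+1)},\qquad j=\lceil x\rceil,\qquad m=\lceil e^{6B_rx/\theta}\rceil.$$

By concavity,

$$\sum_{i=0}^j(\ell_i+1)^{1/r}\le(j+1)\Big(\frac{\ell+1}{j+1}\Big)^{1/r}\le2jx.$$

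Since $B_rx\ge\log D$, the last term in Lemma A.8 is at most

$$\big(12b^2(D+1)^2\theta^{-1}e^{-4B_rx}\big)^j\le1.$$

Hence $\log Z(\ell)\le\log(2+b^2m(2bD)^j)\le7B_rx/\theta$ for large $D$, uniformly in $r$. This proves (8).

Taking $\ell=D$ and $r=\lceil\sqrt{\log D/\log\log D}\,\rceil$ gives

$$\mathbb E|T^*|\le Z(D)\le\exp\exp\big(3\sqrt{\log D\,\log\log D}\big).$$

For $D=\lfloor(\log n)^{\log\log n/(20\log\log\log n)}\rfloor$, the right side is at most $\exp((\log n)^{0.95})$. Therefore

$$\Pr(\operatorname{ht}(T_n)\le D)=\Pr(|T^*|\ge n)\le\frac{\exp((\log n)^{0.95})}n\longrightarrow0.\qquad∎$$
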